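# CYCLICAL GAMES WITH PLANAR COSTS AND THE ERODER PROBLEM

Claude

*Autonomous unpublished manuscript*

We consider the cyclical games of Pisaruk (1999) with vector costs and a known finite horizon, where one player tries to bring the total cost close to a prescribed vector. When the costs lie in $\mathbb Z^2$ and the positions are linearly ordered by difficulty, we characterize by a finite certificate the networks on which the error can be kept bounded as the horizon grows. It follows that one can decide whether a monotone cellular automaton on $\mathbb Z^2$ with finitely many linearly ordered states erases every finite island. This was known for two states (Toom 1976) and in dimension one (Galperin 1976). Without the order assumption, the erosion problem for networks is shown to be decidable for scalar costs and undecidable for planar costs.

**1. Introduction.** Consider a finite directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$, in which loops and parallel arcs are allowed. Write $E(v)$ for the set of arcs with tail $v$. Every vertex carries a family $\mathcal F(v)$ of subsets of $E(v)$ which contains $\varnothing$, does not contain $E(v)$, and is closed under taking subsets. The subsets outside $\mathcal F(v)$ are *dependent*. Every arc $e$ has a *cost* $c(e)\in\mathbb Z^d$.

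For $d=1$ this is the *game network* of Pisaruk (1999), whose terms we keep. A chip stands on a vertex, or *position*, $v$. The player *Long* forbids a member of $\mathcal F(v)$, and the player *Short* moves the chip along one of the remaining arcs. Thus Short can make sure of using an arc of a set $A\subseteq E(v)$ exactly when $A$ is dependent. A *stationary strategy* prescribes a dependent set $\sigma(v)$ for Short, or a set $\tau(v)\in\mathcal F(v)$ for Long, at each position where it is defined.

Extending Gurvich et al. (1988) and Karzanov and Lebedev (1993), Pisaruk determined how small Short can make a scalar mean cost. We ask which mean costs he can hit, up to a bounded error in the total. A *state* $(v,x,t)$ consists of a position, a vector $x\in\mathbb R^d$ still to be collected, and the number $t$ of moves left. An arc $e=(v,w)$ leads to $(w,x-c(e),t-1)$. At $t=0$ Short pays the Euclidean norm $\|x\|$. The value $D_t(v,x)$ of this game is determined by $D_0(v,x)=\|x\|$ and

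$$D_{t+1}(v,x)\le L\iff\{e=(v,w): D_t(w,x-c(e))\le L\}\text{ is dependent}.\tag{1}$$

It is 1-Lipschitz in $x$. A vector $s$ is *attainable* from $v$ if $\sup_t D_t(v,ts)<\infty$. The number $\inf_{v,x}D_t(v,x)$ is nondecreasing in $t$, and we call the network *eroding* if it tends to infinity. We call the network *ordered* if

$$D_t(1,x)\le D_t(2,x)\le\dots\le D_t(n,x)\quad\text{for all }t,x.\tag{2}$$

Because the families $\mathcal F(v)$ are arbitrary, these games contain an old problem on cellular automata. Let $U\subset\mathbb Z^d$ be finite, and let $\varphi:\{0,\dots,n\}^U\to\{0,\dots,n\}$ be nondecreasing, with $\varphi(0,\dots,0)=0$. The *monotone automaton* $f$ acts on configurations $\eta:\mathbb Z^d\to\{0,\dots,n\}$ by $(f\eta)(x)=\varphi((\eta(x+u))_{u\in U})$. An *island* is a configuration with finite support. The automaton is an *eroder* if it turns every island into the zero configuration in finitely many steps.

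We may assume $\varphi(n,\dots,n)=n$, since otherwise the largest state disappears after one step and can be discarded. Join each position $k$ to each position $l$ by arcs $(k,l,u)$, $u\in U$, of cost $-u$. For $A\subseteq E(k)$, let $\eta_A(u)$ be the largest $l$ with $(k,l,u)\in A$, or $0$ if there is none. Put $A\in\mathcal F(k)$ if $\varphi(\eta_A)<k$. By (1), this network is ordered. If $\eta$ equals $n$ on the ball of radius $L$ about the origin and $0$ elsewhere, induction on $t$ gives

$$(f^t\eta)(x)\ge k\iff D_t(k,x)\le L\qquad(x\in\mathbb Z^d).\tag{3}$$

Every island lies below such an $\eta$. Hence $f$ is an eroder if and only if its network is eroding.

Toom (1976) characterized the eroders with two states in every dimension. Galperin (1976, 1977) gave a computable characterization for $d=1$ and any number of states. In both cases erosion takes time linear in the diameter of the island. This fails already for three states in the plane (de Menezes and Toom 2006), a case studied further by de Santana et al. (2015). Gács and Törmä (2022) record that no characterization of multi-state eroders had been found beyond dimension one. Two neighboring problems are undecidable even for $d=1$. One is erosion without monotonicity (Petri 1987). The other, by a theorem of Mityushin and Toom, is the fate of a given island under a monotone rule (see Gács 2023).

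We prove that the eroder problem is decidable in the plane for any number of linearly ordered states, and more generally for all ordered networks with $d=2$. The algorithm is not claimed to be efficient. Our criterion joins a convex hull condition, which extends Toom's, to a condition on price functions along finitely many lines. In the proof, steering by the nearest point of a convex set is an idea of Blackwell (1956). Lexicographic half-spaces were used by Jurdziński et al. (2015) for games in which the total cost must be bounded at all times. Here only the final total counts, and the play may stray from its target by a distance proportional to the horizon.

**2. The main theorem.** Until §6 we take $d=2$. Let $\Omega$ be the finite set of mean costs of simple cycles of $G$. For a position $k$ and a stationary strategy $\tau$ of Long, delete the forbidden arcs and the positions larger than $k$. Let $\Omega(k,\tau)$ be the set of mean costs of the simple cycles that can still be reached from $k$.

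An *oriented line* is a line $\ell=\{s:\langle p,s\rangle=a\}$ with a chosen unit normal $p$. It is *special* if it contains at least two points of $\Omega$. Let $q$ be $p$ rotated counterclockwise by a right angle. We identify a point $s\in\ell$ with its *abscissa* $\langle q,s\rangle$. The *height* and the *abscissa* of a state $(v,x,t)$ are

$$y=\langle p,x\rangle-at,\qquad \xi=\langle q,x\rangle .$$

An arc $e$ decreases them by $g(e)=\langle p,c(e)\rangle-a$ and $b(e)=\langle q,c(e)\rangle$, respectively.

Let a set $X\subseteq V$ of *exits* be given. A *price function* is a map $\pi:V\setminus X\to\mathbb R\cup\{-\infty\}$. One should think of $\pi(v)$ as the largest height Short can afford at $v$. An arc $e=(v,w)$ with $\pi(v)$ finite is *$\pi$-admissible* if $w\in X$ or

$$\pi(w)\ge\pi(v)-g(e).$$

It is *tight* if $w\notin X$ and equality holds. The function $\pi$ is *safe* if the admissible arcs form a dependent set at every position of finite price.

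A *price system* on $\ell$ consists of points $\gamma_1<\dots<\gamma_r$ of $\ell$ and safe price functions $\pi_1,\dots,\pi_r$, $\beta_0,\dots,\beta_r$, with $\beta_0=\beta_r\equiv-\infty$, such that for $1\le i\le r$:

(p1) $\beta_{i-1}\le\pi_i$ and $\beta_i\le\pi_i$;

(p2) on the positions where $\pi_i>\beta_i$, Short has a stationary strategy made of $\pi_i$-admissible arcs, in which the mean of $b$ over every cycle of tight arcs is at least $\gamma_i$;

(p3) on the positions where $\pi_i>\beta_{i-1}$, he has such a strategy with "at most" in place of "at least."

The function $\pi_i$ will be used when $\xi$ is near $t\gamma_i$, and $\beta_i$ between $t\gamma_i$ and $t\gamma_{i+1}$. For $v\notin X$ put
$$J(v)=\operatorname{conv}\{\gamma_i:\pi_i(v)>-\infty\}.$$

By a *polygon* we mean the convex hull of a finite, possibly empty, set. A *certificate* is a sequence of polygons $Y_1\supseteq\dots\supseteq Y_n\supseteq Y_{n+1}=\varnothing$, with $Y_1\neq\varnothing$, which has the following properties.

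(c1) $Y_k\subseteq\operatorname{conv}(Y_{k+1}\cup\Omega(k,\tau))$ for every position $k$ and every stationary strategy $\tau$ of Long.

(c2) Every special oriented line $\ell$ carries a price system with exit set
$$X(\ell)=\{v:\langle p,s\rangle>a\text{ for some }s\in Y_v\}$$
such that, for all $v\notin X(\ell)$, we have $J(v)\subseteq Y_v$, and $J(v)\ne\varnothing$ whenever $Y_v$ meets $\ell$.

THEOREM 1. *For ordered game networks with costs in $\mathbb Z^2$, the following hold.*

(a) *A network is not eroding if and only if it has a certificate.*

(b) *A vector $s$ is attainable from $k$ if and only if there is a certificate with $s\in Y_k$.*

(c) *There is an algorithm which decides whether a network is eroding, and whether a given rational vector is attainable from a given position.*

The proof is completed in §5. Together with (3), the theorem gives the following.

COROLLARY 1. *It is decidable whether a monotone automaton on $\mathbb Z^2$ with states $0<1<\dots<n$ is an eroder. If it is not, there are an island and a vector $s$ such that, at every time $t$, the cells nearest to $ts$ are nonzero.*

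For $n=1$, condition (c1) can be met exactly when the convex hulls of the unforbidden costs have a common point. This is Toom's criterion. The next example, a slow eroder of the kind found by de Menezes and Toom, shows why (c2) is needed when $n\geq2$.

At position 2, Long either forces a loop of cost $(0,0)$, or lets Short choose between a loop of cost $(0,1)$ and an arc to 1 of cost $(-1,0)$. At position 1, Short chooses between an arc to 2 of cost $(0,0)$ and a loop whose cost, $(0,0)$ or $(0,-1)$, is selected by Long. The network is ordered, because $D_{t+1}(1,x)\le D_t(2,x)\le D_{t+1}(2,x)$.

The only solution of (c1) with $Y_1\ne\varnothing$ is $Y_1=Y_2=\{0\}$. On the vertical axis, with $p=(1,0)$, condition (c2) asks for a finite price function $\pi$ at the point $0$, with all other prices equal to $-\infty$. Condition (p2) forces the use of the arc from 1 to 2, so $\pi(2)\ge\pi(1)$. Condition (p3) forces the use of the arc from 2 to 1, so $\pi(1)\ge\pi(2)+1$. There is thus no certificate, and the network is eroding.

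**3. Prices on a line.** The results of this section do not use (2). From now on, $C$ stands for constants which do not depend on the state or on the length of the play. We often use the fact that a path splits into simple cycles and fewer than $n$ further arcs.

We need the following consequence of Theorem 1 of Pisaruk (1999). For integer scalar costs, there are numbers $\nu(v)$ and stationary strategies $\sigma,\tau$ with two properties. Along the arcs of $\sigma$, the function $\nu$ does not increase, and a cycle of such arcs through $v$ has mean cost at most $\nu(v)$. Along the arcs not forbidden by $\tau$, it does not decrease, and a cycle of such arcs through $v$ has mean cost at least $\nu(v)$. In his notation $\nu(v)=\operatorname{ext}(v,c_p)$, while $\sigma(v)$ and $\tau(v)$ consist of the arcs with $c_p\le\nu(v)$ and $c_p<\nu(v)$, respectively.

LEMMA 1. *Let $N\subseteq V$, and let each arc with tail in $N$ be labeled good, bad or neutral. Suppose the neutral arcs end in $N$ and have real weights. Then there is a partition $N=N'\cup N''$ such that:*

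(a) *on $N'$, Short has a stationary strategy whose arcs are good, or are neutral and end in $N'$, and every cycle of these neutral arcs has nonnegative weight;*

(b) *on $N''$, Long has a stationary strategy whose unforbidden arcs are bad, or are neutral and end in $N''$, and every cycle of these neutral arcs has negative weight.*

PROOF. Only the signs of the weights of simple cycles matter. They are described by a rational system of homogeneous linear equations and inequalities, so we may take the weights to be integers. Redirect the good arcs to a new position with a loop of weight $1$, and the bad arcs to one with a loop of weight $-1$. Remove parallel arcs by subdivision. Apply the result above with the negatives of the weights as costs, and put $N'=\{v\in N:\nu(v)\le0\}$. □

The next lemma says what a price system enables Short to do. Primes mark a later state of the play.

LEMMA 2. *Fix a price system with exit set $X$ and a sufficiently small $\varepsilon>0$. From any state $(v,x,t)$ with $\pi_i(v)$ finite, Short can play so that every state reached before the chip enters $X$ satisfies $J(v')\ne\varnothing$ and*
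$$y'+\varepsilon\operatorname{dist}(\xi',t'J(v'))\le y+\varepsilon|\xi-t\gamma_i|+C .$$

PROOF. For each $j$, the tight arcs of the strategy in (p2) contain no cycle of negative weight with respect to $b-\gamma_j$. Hence there is a function $\rho_j^+:V\to\mathbb R$ such that
$$u_j^+=\xi-t\gamma_j-\rho_j^+(v)$$
does not increase along these arcs. Likewise (p3) gives $u_j^-=t\gamma_j-\xi-\rho_j^-(v)$.

Let $\Lambda$ bound the change, in one arbitrary move, of all the quantities $u_j^\pm$ and $\xi-t\gamma_j$. By adding constants we arrange that $\rho_j^\pm\ge\Lambda$. Choose $t_0$ so that each $t_0(\gamma_{j+1}-\gamma_j)$ exceeds all values of all the functions $\rho^\pm$. Along a $\pi_j$-admissible arc which is not tight and does not enter $X$, the quantity $y-\pi_j(v)$ drops by at least a fixed $\delta>0$. Along a tight arc it is unchanged. Let $\varepsilon\Lambda\le\delta$, and define
$$\Psi_j=y-\pi_j(v)+\varepsilon\max\{0,u_j^+,u_j^-\}.$$

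Short keeps an index $j$ with $\pi_j(v)$ finite, starting with $j=i$. Suppose that $t\ge t_0$ and $\xi\ge t\gamma_j$; the case $\xi<t\gamma_j$ is symmetric. There are three possibilities.

1. $\pi_j(v)>\beta_j(v)$. Short makes one move of the strategy in (p2). Before the move $u_j^-\le-\Lambda$, so after it $u_j^-\le0$. If the arc is tight, $u_j^+$ does not increase. Otherwise the drop $\delta$ covers any increase of the last term of $\Psi_j$. So $\Psi_j$ does not increase.

2. $\pi_j(v)=\beta_j(v)$, so that $j<r$, and $\xi>t\gamma_{j+1}$. Short replaces $j$ by $j+1$ without moving. We have $\pi_{j+1}(v)\ge\pi_j(v)$, $u_{j+1}^+\le u_j^+$ and $u_{j+1}^-\le0$. Hence $\Psi_{j+1}\le\Psi_j$.

3. $\pi_j(v)=\beta_j(v)$ and $\xi\le t\gamma_{j+1}$. Short uses $\beta_j$-admissible arcs for as long as $\xi\in t[\gamma_j,\gamma_{j+1}]$. During this time $\xi\in tJ(v)$ by (p1), and $y-\beta_j(v)$ does not exceed the last value of $\Psi_j$. When $\xi$ leaves the interval, it is within $\Lambda$ of an end $t\gamma_l$. At that moment $\Psi_l=y-\pi_l(v)\le y-\beta_j(v)$, and Short takes $l$ as his index.

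The second possibility occurs fewer than $r$ times in succession. The value of $\Psi$ at the current index never exceeds its initial value, and $\Psi_j$ differs from $y+\varepsilon|\xi-t\gamma_j|$ by a bounded amount. This gives the inequality up to the time when Short holds an index $j$ with $t<t_0$. From then on he uses $\pi_j$-admissible arcs, which adds only a constant. □

Conversely, a price system can be read off from the states in which Short does well. Fix $L$. Call a state *winning* if $x\in\mathbb Z^2$ and $D_t(v,x)\le L$. A winning state satisfies
$$\|x\|\le L+t\max_e\|c(e)\|,\tag{4}$$
and by (1) Short can keep the state winning until the end. A *thread* at $v$ is a sequence of winning states $(v,x_m,t_m)$ with $t_m\to\infty$.

Let $\ell$ be an oriented line through two rational points. Then the heights of winning states lie in a discrete subgroup of $\mathbb R$. Let $X_\ell$ be the set of positions at which these heights are unbounded above.

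Take $W>\max_e\|c(e)\|$, and let $\Gamma$ consist of $\pm W$ and the abscissas of the points of $\Omega\cap\ell$. The set $\Gamma$ cuts $(-W,W)$ into *cells* $I_1<\dots<I_r$, which are alternately open intervals and points. Here $r\le2|\Omega|+1$. A thread has *type* $I_i$ if, for each $\gamma\in\Gamma$, the sequence $\xi_m-t_m\gamma$ tends to $+\infty$, is bounded, or tends to $-\infty$, according as $I_i$ lies to the right of $\gamma$, equals $\{\gamma\}$, or lies to its left. By (4), every thread has a subsequence with a type.

For $v\notin X_\ell$, let $\pi_i(v)$ be the largest $y$ such that some thread at $v$ of type $I_i$ has constant height $y$.

For $1\le i<r$, one of the cells $I_i,I_{i+1}$ is a point $\{\gamma\}$. Let $\chi=1$ if the other lies to its right, and $\chi=-1$ otherwise. Let $\beta_i(v)$ be the largest $y$ such that, for every $M$, some thread at $v$ of type $\{\gamma\}$ has constant height $y$ and satisfies $\chi(\xi_m-t_m\gamma)\ge M$ for all $m$.

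In both definitions the value is $-\infty$ if no such $y$ exists. Otherwise the largest one exists by discreteness.

LEMMA 3. *For any choice of points $\gamma_i\in I_i$, these functions, with $\beta_0=\beta_r\equiv-\infty$, form a price system on $\ell$ with exit set $X_\ell$.*

PROOF. Clearly $\beta_i$ is at most the price function of the adjacent point cell $\{\gamma\}$. From the thread corresponding to $M$, select a state with $t\ge M$ and $|\xi-t\gamma|\le t/M$. As $M\to\infty$, these states form a thread whose type is the adjacent open cell. This proves (p1).

To prove safety, take a thread realizing $\pi_i(v)$. On a subsequence, the arcs leading to winning states form one and the same dependent set. Each arc $e=(v,w)$ of this set yields a thread at $w$ of type $I_i$ and height $\pi_i(v)-g(e)$, so it is admissible. For $\beta_i$ the same argument gives a dependent set for each $M$, and we use one that occurs for arbitrarily large $M$.

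We prove (p2); the proof of (p3) is symmetric. Let $N=\{v:\pi_i(v)>\beta_i(v)\}$. Call an arc neutral if it is $\pi_i$-tight and ends in $N$, good if it is any other $\pi_i$-admissible arc, and bad otherwise. Apply Lemma 1 with the weights $b-\gamma_i$. It suffices to show that $N''$ is empty.

Suppose $v\in N''$, and take a thread realizing $\pi_i(v)$. From each of its states, let Long use the strategy of Lemma 1(b), while Short keeps the state winning. Until a bad arc is used, the chip stays in $N$ and the height equals the price $\pi_i$ of the current position. The first bad arc leads to a position $w\notin X_\ell$ and to a height which exceeds $\pi_i(w)$ and depends only on that arc. Consequently:

(∗) no sequence of states reached by first bad arcs is a thread of type $I_i$.

A cycle of tight arcs has its mean cost on $\ell$. Hence the simple neutral cycles available in these plays have mean abscissa at most $\gamma^-$, the largest element of $\Gamma$ below $\gamma_i$. Up to and including the first bad arc we therefore have
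$$\xi'-t'\gamma^-\ge\xi_m-t_m\gamma^--C.\tag{5}$$

First let $I_i=\{\gamma_i\}$, and fix $K$. By (∗), for all large $m$ the first $K$ arcs are neutral. By (5), the states reached after $K$ moves satisfy
$$\xi'-t'\gamma_i\ge K(\gamma_i-\gamma^-)-C,$$
with $C$ independent of $K$. A subsequence of them is a thread of type $\{\gamma_i\}$ at some $w\in N$, of height $\pi_i(w)$. One $w$ occurs for infinitely many $K$. Then $\beta_i(w)\ge\pi_i(w)$, which contradicts $w\in N$.

Now let $I_i=(\gamma^-,\gamma^+)$, and fix $M>0$. Stop each play as soon as $\xi'-t'\gamma^+\ge-M$ or a bad arc has been used. For large $m$, all states up to the stop satisfy (5) and $\xi'-t'\gamma^+\le-M+C$. Subtracting these inequalities shows that $t'\to\infty$ with $m$. In particular, the play stops before time runs out.

Suppose that, for arbitrarily large $M$, a bad arc were used for infinitely many $m$. Letting $M$ and $m$ tend to infinity together, we would contradict (∗). So for every large $M$, a subsequence of the stopping states is a thread at some $w\in N$, of height $\pi_i(w)$, with
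$$-M\le\xi'-t'\gamma^+\le-M+C.$$
If $\gamma^+=W$, this contradicts (4). Otherwise one $w$ occurs for arbitrarily large $M$, and again $\beta_i(w)\ge\pi_i(w)$. □

**4. A strategy for Short.** In this section the network is ordered and a certificate is fixed. We allow Short to *raise* the chip, that is, to put it on a larger position without spending a move. By (2) and induction on $t$, this does not change the value of the game. Only positions with $Y_v\ne\varnothing$ will be visited.

Fix a unit vector $p$, and let $a_v=\max_{s\in Y_v}\langle p,s\rangle$. Let $F_v$ be the face of $Y_v$ on which this maximum is attained, regarded as an interval of abscissas.

LEMMA 4. *Let $z$ be the right end of $F_k$, and suppose $z\notin Y_{k+1}$. Then Short has a stationary strategy which keeps a chip started at $k$ within $\{1,\dots,k\}$, and in which the mean cost $\omega$ of every simple cycle satisfies*
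$$\langle p,\omega-z\rangle>0,\quad\text{or}\quad\langle p,\omega-z\rangle=0\text{ and }\langle q,\omega-z\rangle\ge0.\tag{6}$$
*The same holds for the left end, with $-q$ in place of $q$.*

PROOF. Let $p'=p+\delta q$. For small $\delta>0$ we have $\langle p',s-z\rangle<0$ on $Y_{k+1}$, and for $\omega\in\Omega$ the inequality $\langle p',\omega-z\rangle\ge0$ implies (6). Apply Lemma 1 to $N=\{1,\dots,k\}$. The arcs leaving $N$ are bad, and the others are neutral with weight $\langle p',c(e)-z\rangle$. If $k\in N''$, Long's strategy $\tau$ makes $\langle p',\,\cdot-z\rangle$ negative on all of $Y_{k+1}\cup\Omega(k,\tau)$. This contradicts (c1), so $k\in N'$. □

We call these the *right* and *left strategies* at $k$. Under the right strategy, if $\varepsilon>0$ is small, neither $\langle p,x-tz\rangle$ nor $\langle p+\varepsilon q,x-tz\rangle$ ever rises by more than $C$.

Put
$$\psi(z)=\langle p,z\rangle+\varepsilon|\langle q,z\rangle|,\qquad\Theta(v,x,t)=\min_{s\in Y_v}\psi(x-ts).$$
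For small $\varepsilon$, the inequality $a_v-\langle p,s\rangle\ge\varepsilon\operatorname{dist}(\langle q,s\rangle,F_v)$ holds at the vertices of $Y_v$, and hence on $Y_v$. The minimum is then attained on the face, and
$$\Theta(v,x,t)=y+\varepsilon\operatorname{dist}(\xi,tF_v),\qquad\text{where }y=\langle p,x\rangle-ta_v.\tag{7}$$

LEMMA 5. *For each unit vector $p$ and all sufficiently small $\varepsilon>0$, Short can play from any state with $Y_v\neq\varnothing$ so that $\Theta$ never exceeds its initial value by more than $C$. Moreover, $a_v$ never decreases, and raises do not change it.*

PROOF. Let the play start at $k$, and let $\ell=\{s:\langle p,s\rangle=a_k\}$. When the chip enters $X(\ell)$, its polygon grows, so this move increases $\Theta$ by at most $C$. Since $a_v$ then increases strictly, we can start again with a new line, and this happens fewer than $n$ times. It is therefore enough to describe the play until the chip enters $X(\ell)$.

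Let $j$ be the largest position whose polygon meets $\ell$. We claim that there is a point $\gamma\in F_j$ such that, starting at $j$, Short can keep the chip on positions whose polygons meet $\ell$, and can keep
$$\Theta\le y_0+\varepsilon|\xi_0-t_0\gamma|+C,\tag{8}$$
where the subscript $0$ refers to that starting state.

If $\ell$ is special, the claim follows from (c2) and Lemma 2, with $\gamma=\gamma_i$ for any $i$ such that $\pi_i(j)$ is finite.

If $\ell$ is not special, take any $\gamma\in F_j$. Both strategies of Lemma 4 exist at $j$. If one of them has no simple cycle with mean on $\ell$, Short uses it. Otherwise, by (6), the only point of $\Omega\cap\ell$ lies weakly to the right of $F_j$ and weakly to its left. It then equals $\gamma$, and Short uses either strategy. In both cases, the mean of every simple cycle of the chosen strategy lies strictly beyond $\ell$ or equals $\gamma$. For small $\varepsilon$, neither of the quantities $y\pm\varepsilon(\xi-t\gamma)$ can then rise by more than $C$. The chip stays on positions $v\le j$, whose faces contain $\gamma$. This proves (8).

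It remains to bring the chip from $k$ to $j$. Let $I=F_{k+1}$ if $k<j$, and $I=\{\gamma\}$ if $k=j$. Thus $I\subseteq F_k$. We show that Short can keep $\Theta$ within $C$ of its initial value $\Theta_0$ until he reaches a position at most $k$ with
$$y+\varepsilon\operatorname{dist}(\xi,tI)\le\Theta_0+C,\tag{9}$$
unless the game ends or the chip enters $X(\ell)$ first.

If $\operatorname{dist}(\xi,tI)=\operatorname{dist}(\xi,tF_k)$, this holds at once. Otherwise we may assume by symmetry that $\xi>t\max I$ and $\max I<\max F_k$. The right end of $F_k$ is then outside $Y_{k+1}$. Short uses the right strategy at $k$ until $\xi\le t\max I$. Before that moment $F_v\supseteq F_k$, so
$$\Theta\le\max\{y,\;y+\varepsilon(\xi-t\max F_k)\}\le\Theta_0+C.$$
At that moment $\operatorname{dist}(\xi,tI)\le C$ and $y\le\Theta_0+C$, which gives (9).

If $k<j$, Short now raises the chip to $k+1$ and repeats the procedure. If $k=j$, he raises it to $j$ and uses (8). There are at most $n$ such stages, each adding a constant. □

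Lemma 5 controls one direction. Short must keep changing directions, and each change costs him a constant. The next proof shows that each change is also preceded by a contraction of his error.

LEMMA 6. *Every $s\in Y_k$ is attainable from $k$.*

PROOF. Let $\Delta=\operatorname{dist}(x,tY_v)$. It is $0$ at the state $(k,ts,t)$ and equals $\|x\|$ at the end of the game.

For each unit vector $p$, fix $\varepsilon\le1$ as in Lemma 5. Put $\kappa=\sqrt{1+\varepsilon^2}$, and choose $\lambda_p\in(1/\kappa,1)$. The set
$$U_p=\{z:\psi(z)<\lambda_p\kappa\|z\|,\ \ \psi(z)<\kappa^2\langle p,z\rangle\}$$
is an open cone containing $p$, and $\psi>0$ on it. Finitely many of these cones cover $\mathbb R^2\setminus\{0\}$. We use only these, so the constants below are uniform. Let $\lambda<1$ be the largest of their numbers $\lambda_p$.

We shall use the following fact, for $R,A\ge0$:
$$\psi(z)\le R+A,\quad \frac R{\kappa^2}-A\le\langle p,z\rangle\le\frac R{\kappa^2}\quad\Longrightarrow\quad\|z\|\le\frac R\kappa+A+\frac{2A}\varepsilon .\tag{10}$$
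Indeed, the hypotheses give $|\langle q,z\rangle|\le\varepsilon R/\kappa^2+2A/\varepsilon$.

Short plays in phases. Let $\Delta_0$ be the value of $\Delta$ at the start of a phase.

If $\Delta_0=0$, he raises the chip to the largest position $l$ with the same polygon. Since $Y_l\ne Y_{l+1}$, condition (c1) shows that Long cannot forbid all arcs from $l$ into $\{1,\dots,l\}$. Short takes one of them. This ends the phase, with $\Delta\le C$.

If $\Delta_0>0$, let $z_0$ be the shortest vector of the convex set $x-tY_v$. Choose $p$ with $z_0\in U_p$, and put $R=\psi(z_0)$. Then $R/\kappa<\lambda\Delta_0$. Short follows Lemma 5, which keeps $\Theta\le R+C$. The phase ends as soon as the number $y$ in (7) is less than $R/\kappa^2$.

In each state, let $z^*\in x-tY_v$ be a minimizer of $\psi$ that comes from the face, so that $\langle p,z^*\rangle=y$. At the start of the phase $y\ge R/\kappa^2$. Otherwise the segment from $z_0$ to $z^*$ would contain a vector satisfying the hypotheses of (10) with $A=0$, and this vector would be shorter than $z_0$. Raises do not change $y$, so the phase contains at least one move.

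While the phase lasts, $\psi(z^*)\le R+C$ and $\langle p,z^*\rangle\ge R/\kappa^2$. Hence
$$\Delta\le\|z^*\|\le2R+C\le3\Delta_0+C.$$

Consider the move that ends the phase. If it does not change $a_v$, then it changes $y$ by at most $C$, and (10) applies to the new $z^*$ with $A=C$. If it increases $a_v$, the new polygon contains the old one. The new set $x-tY_v$ then contains a vector within $C$ of the old $z^*$. This vector has $\psi\le R+C$ and $\langle p,\cdot\rangle\ge R/\kappa^2-C$. Since $\psi$ is convex, (10) applies to some point of the segment joining it to the new $z^*$. In both cases the phase ends with
$$\Delta\le\lambda\Delta_0+C.$$

By induction, every phase starts with $\Delta_0\le C/(1-\lambda)$. So $\Delta$ is bounded throughout the game, independently of the horizon. □

**5. An erosion algorithm.** We now extract a certificate of bounded size from an ordered network which is not eroding. The limits of $x_m/t_m$ along threads will not serve, because they do not distinguish a bounded distance from a line from a sublinear one. We use the following substitute.

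LEMMA 7. *Let $z_m$ be a sequence in a finite-dimensional real vector space, and let finitely many linear forms be given. Suppose that along $z_m$ each form tends to $+\infty$, is bounded, or tends to $-\infty$. Then there is a vector at which these forms are, respectively, positive, zero, or negative.*

PROOF. Project $z_m$ orthogonally onto the common kernel of the bounded forms. This changes $z_m$ by a bounded vector. Take the projection for large $m$. □

Let $S$ be the number of special oriented lines and $T$ the number of stationary strategies of Long. Put
$$B=\bigl(1+S(2|\Omega|+2)\bigr)(1+T)^n.$$

LEMMA 8. *An ordered network which is not eroding has a certificate in which every polygon is the convex hull of at most $B$ points and every price system has $r\le2|\Omega|+1$. If $s$ is attainable from $k$, such a certificate exists with $s\in Y_k$.*

PROOF. Since $D_t$ is 1-Lipschitz, there is an $L$ for which a thread exists. If $s$ is attainable from $k$, we take this first thread at $k$, with $x_m-t_ms$ bounded. We build a finite family of threads, all indexed by $m$, and pass to subsequences in all of them at once.

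Start with the first thread. For each special oriented line $\ell$, add the following threads, in the notation of Lemma 3.

* By (2), $X_\ell$ is an initial segment of $V$. If it is nonempty, add a thread at its largest position whose height tends to $+\infty$. Such a thread exists by (4).
* For each $i$ with $\pi_i\not\equiv-\infty$, add a thread $\theta_{\ell,i}$ of type $I_i$ and constant height, at the largest position where $\pi_i$ is finite.

Next, for $v=1,\dots,n$ in turn, consider each thread $(v,x_m,t_m)$ of the family and each stationary strategy $\tau$ of Long. Describe $\operatorname{conv}\Omega(v,\tau)$ by finitely many inequalities $\langle u,\cdot\rangle\le\alpha$, using $0\le-1$ if it is empty. After passing to a subsequence, either all the forms $\langle u,x_m\rangle-\alpha t_m$ are bounded above, or one of them tends to $+\infty$. In the first case we do nothing.

In the second case, let Long play $\tau$ from $(v,x_m,t_m)$ while Short keeps the state winning. Stop when the chip reaches a position larger than $v$ or time runs out. Splitting the path into cycles shows that the final state satisfies
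$$(x_m,t_m)=(x'_m,t'_m)+\sum_{\omega\in\Omega(v,\tau)}\mu_{\omega,m}(\omega,1)+O(1),\qquad\mu_{\omega,m}\ge0.\tag{11}$$
Hence $\langle u,x'_m\rangle-\alpha t'_m\to+\infty$, and (4) gives $t'_m\to\infty$. So for large $m$ a larger position is reached, and in particular $v<n$. By (2), the states $(v+1,x'_m,t'_m)$ form a thread. Add it to the family.

The final family has at most $B$ members. Collect all their coordinates, and all the numbers $\mu_{\omega,m}$, into one vector $z_m$. Consider the following linear forms:

* the times $t$ and the numbers $\mu_\omega$;
* the forms $\langle u,x\rangle-\alpha t$ above, and the coordinates of the error terms in (11);
* for every thread and every special oriented line, the height and the forms $\xi-t\gamma$ with $\gamma\in\Gamma$;
* the coordinates of $x-ts$ for the first thread, if $s$ is given.

Pass to a subsequence to which Lemma 7 applies. It assigns to each thread $\theta$ a pair $(x,t)$ with $t>0$, and we put $s(\theta)=x/t$. Define
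$$Y_v=\operatorname{conv}\{s(\theta):\theta\text{ is a thread of the family at a position}\ge v\}.$$
These polygons are nested, $Y_1\ne\varnothing$, and $s\in Y_k$ if $s$ is given.

To check (c1), let $\theta$ be a thread of the family at $v$, and fix $\tau$. In the first case above, $s(\theta)\in\operatorname{conv}\Omega(v,\tau)$. In the second, (11) has become an exact equation with $\mu_\omega\ge0$ and $t'>0$. Dividing it by $t$ gives $s(\theta)\in\operatorname{conv}(Y_{v+1}\cup\Omega(v,\tau))$.

To check (c2), fix a special oriented line $\ell$. The threads at positions outside $X_\ell$ have heights bounded above, so their points do not lie beyond $\ell$. The point of the thread added at $\max X_\ell$ does. Hence $X(\ell)=X_\ell$.

The point $s(\theta_{\ell,i})$ lies on $\ell$, in the cell $I_i$. Take it as $\gamma_i$, and choose $\gamma_i\in I_i$ arbitrarily if $\pi_i\equiv-\infty$. Lemma 3 gives a price system. If $\pi_i(v)$ is finite, the position of $\theta_{\ell,i}$ is at least $v$, so $\gamma_i\in Y_v$. Thus $J(v)\subseteq Y_v$.

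Finally, let $v\notin X_\ell$, and suppose $Y_v$ meets $\ell$. Then one of the points generating $Y_v$ lies on $\ell$, so its thread has bounded height. By (2), the same pairs $(x_m,t_m)$ form a thread at $v$. A subsequence has constant height and a type $I_i$. Hence $\pi_i(v)$ is finite, and $J(v)\neq\varnothing$. □

The resulting algorithm is shown in Figure 1.

> **procedure** *Erode*$(G,\{\mathcal F(v):v\in V\},c)$
>
> Input: an ordered game network with costs in $\mathbb Z^2$.
>
> 0. List $\Omega$, the special oriented lines, and the sets $\Omega(k,\tau)$. Compute $B$.
> 1. List all choices of the following data: the number (at most $B$) of points generating each polygon; and, for each special oriented line, a number $r\le2|\Omega|+1$, the exit set, the set of finite prices, and the strategies in (p2) and (p3).
> 2. For each choice, decide whether some real values of the generating points, the points $\gamma_i$, and the finite prices give a certificate.
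> 3. Return "eroding" if no choice succeeds, and "not eroding" otherwise.

FIGURE 1. The erosion algorithm.

PROOF OF THEOREM 1. A network with an attainable vector is not eroding. So Lemmas 6 and 8 give (a) and (b), and they show that the procedure in Figure 1 is correct. For fixed discrete data, the question in Step 2 is a first-order sentence over the ordered field of real numbers with algebraic coefficients. It is decidable by the theorem of Tarski (1951). To test whether a rational vector $s$ is attainable from $k$, add the condition $s\in Y_k$. □

**6. Networks without order.** Every network defines a monotone automaton whose states are the subsets of $V$, ordered by inclusion. The new state of a cell $x$ contains $v$ when the arcs $e=(v,w)$ with $w$ in the state of $x-c(e)$ form a dependent set. As in (3), this automaton is an eroder exactly when the network is eroding. The following two theorems therefore apply to these automata as well.

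THEOREM 2. *For arbitrary game networks with costs in $\mathbb Z$, it is decidable whether the network is eroding.*

PROOF. Regard the costs as vectors $(0,c(e))$, which does not affect erosion. Let $\ell$ be the vertical axis, with $p=(1,0)$. Heights never change during a play, so $X_\ell=\varnothing$. If the network is not eroding, Lemma 3 gives a price system with no exits, with $r\le2|\Omega|+1$, and with some $\pi_i(v)$ finite. Conversely, for such a system Lemma 2 shows that $\gamma_i$ is attainable from $v$. Its existence is decidable as in §5. □

In the plane, the order assumption cannot be removed.

THEOREM 3. *For arbitrary game networks with costs in $\mathbb Z^2$, it is undecidable whether the network is eroding.*

The proof computes with straight-line motions, in the spirit of Asarin et al. (1995). The point that moves is $x/t$.

PROOF. We use Conway's (1972) encoding of counter machines by exponents of primes. It makes the following problem undecidable. We are given integers $Q,N_0\ge1$, a nonempty set $H\subseteq\{0,\dots,Q-1\}$, and positive rationals $\alpha_h$, $h\in H$, such that $\alpha_hN$ is an integer whenever $N\equiv h\pmod Q$. Starting from $N_0$, replace $N$ by $\alpha_hN$ for as long as its residue $h$ lies in $H$. Does this go on forever? We may assume that all $\alpha_h>1$, since multiplying them by a large integer congruent to $1$ modulo $Q$ does not change the residues.

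*Geometry.* Let $K_0=\operatorname{conv}\{0,e_1,e_2\}$, where $e_1,e_2$ are the unit coordinate vectors. Put $K_i=[0,e_i]$, and $z_i(N)=e_i/(N+1)$ for $N\ge0$. For $i\in\{1,2\}$ write $i'=3-i$.

Let $\alpha,\beta>0$, and define $N'$ by $N'+1=\alpha(N+1)-\beta$. Consider the ray from $z_1(N)$ directed away from the *center* $(\alpha/\beta,-1/\beta)$. A direct computation shows that it meets $K_2$ exactly when $N'\ge0$, and then at $z_2(N')$. The pair $(\alpha,\beta)=(\alpha_h,\alpha_h-1)$ gives $N'=\alpha_hN$; call its center $o_{1,h}$. The pair $(1,Q)$ gives $N'=N-Q$; call its center $o_1$. Exchanging the coordinates gives centers $o_{2,h}$ and $o_2$ for passing from $K_2$ to $K_1$.

*The network.* We use rational costs, which can be scaled to integers at the end. A *link* to a position is a bundle of parallel arcs, one for each cost in $\{-M,\dots,M\}^2$, among which Short chooses. The integer $M$ is fixed below. There are three kinds of positions, and Long's choices are made by forbidding the arcs of the other options.

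* At $u\wedge u'$ Long chooses a link to $u$ or to $u'$. At a disjunction, Short chooses the link.
* At a *test* $\mathsf T(K)$, Long either forces a link to the restart position $\mathsf R$, or lets Short choose a loop whose cost is a vertex of $K$.
* At a *flight* $\mathsf A(o,u)$, Long either forces a link to $\mathsf T(K_0)$, or lets Short choose between a loop of cost $o$ and a link to $u$.

The positions are $\mathsf T(K_0)$ and the subexpressions of
$$\begin{aligned}
\mathsf S_i&=\bigvee_{h\in H}\Bigl(\mathsf C_{i,h}\wedge\mathsf A\bigl(o_{i,h},\mathsf T(K_{i'})\wedge\mathsf S_{i'}\bigr)\Bigr),\\
\mathsf C_{i,h}&=\mathsf T(\{z_i(h)\})\vee\mathsf A\bigl(o_i,\mathsf T(K_{i'})\wedge\mathsf C_{i',h}\bigr),\\
\mathsf R&=\mathsf A\Bigl((2,-1),\mathsf A\bigl((0,2),\mathsf A((-1,0),\mathsf T(\{z_1(N_0)\})\wedge\mathsf S_1)\bigr)\Bigr).
\end{aligned}$$
All centers $o$ of flights lie outside $K_0$. Take $M\ge6+2\max\|o\|_\infty$. We show that the network is not eroding if and only if the iteration goes on forever.

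*Suppose the network is not eroding.* Fix a large $L$. Let $Z(v)$ be the set of limits of $x_m/t_m$ over sequences with $t_m\to\infty$ and $D_{t_m}(v,x_m)\le L$. Some $Z(v)$ is nonempty. A single move does not change such a limit, so
$$Z(u\wedge u')\subseteq Z(u)\cap Z(u'),\qquad Z(u\vee u')\subseteq Z(u)\cup Z(u').$$
At a test, Long may restart at once or never. Hence $Z(\mathsf T(K))\subseteq K\cap Z(\mathsf R)$.

Let $s\in Z(\mathsf A(o,u))$. Then $s\in Z(\mathsf T(K_0))$, so $s\ne o$. Let Long never interrupt the flight, while Short keeps the value at most $L$. Since Long could interrupt at any time, $\operatorname{dist}(x,tK_0)\le C$ throughout the flight. Also $x-to$ stays equal to $x_m-t_mo$, whose norm has order $t_m$. So $t\ge\delta t_m$ throughout, for some $\delta>0$, and Short must take the link to $u$ at such a time. Passing to a limit, we see that $Z(u)$ meets the ray from $s$ directed away from $o$.

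These facts give $Z(\mathsf R)\ne\varnothing$, and then $z_1(N_0)\in Z(\mathsf S_1)$. If $z_i(N)\in Z(\mathsf C_{i,h})$, then either $N=h$, or $N\ge Q$ and $z_{i'}(N-Q)\in Z(\mathsf C_{i',h})$. By induction, $N\equiv h\pmod Q$. So if $z_i(N)\in Z(\mathsf S_i)$, the residue $h$ of $N$ lies in $H$ and $z_{i'}(\alpha_hN)\in Z(\mathsf S_{i'})$. The iteration never stops.

*Suppose the iteration never stops.* Short keeps in mind a point $s\in K_0$. The three flights of $\mathsf R$ carry any point of $K_0$ first to $K_2$, then to $0$, and then to $z_1(N_0)$. After that he follows the iteration and chooses the true residues. At $\mathsf C_{i,h}$ he subtracts $Q$ until $N=h$. All these flights stay in $K_0$, and every test $\mathsf T(K)$ is entered with $s\in K$.

He arranges that $\|x-ts\|_\infty\le1$ after each link. This is possible whenever $\|x-ts\|_\infty\le M-1$ before it.

At a test, he writes $s$ as a convex combination of the at most three vertices of $K$. He always takes a loop whose number of uses is furthest behind its share of the moves, counting the present one. The deficits stay above $-1$ and sum to zero, so the error stays at most $5$.

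In a flight with destination $s'$, a loop replaces $s$ by $s^+=(ts-o)/(t-1)$ and leaves $x-ts$ unchanged. Short loops if $t\ge2$ and $s^+\in[s,s']$. Otherwise he takes the link with $s'$ in mind. In that case $t\|s'-s\|_\infty\le2+2\|o\|_\infty$, so the error is at most $M-1$.

Thus from $(\mathsf R,0,t)$ he always finishes with $\|x\|_\infty\le5$, and the network is not eroding. □
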